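# A Square-Root Law for the Depth of Centred Input-Convex Neural Networks at Initialisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden weights of an input-convex neural network (ICNN) are non-negative, so its pre-activations have to be centred by negative biases. We ask how many layers this can support when the weight distribution is chosen as well as possible. We study ReLU networks of width $N$ without skip-connections. The first layer is Gaussian and has no bias. Each later layer has i.i.d. non-negative weights of finite mean, and a constant bias that centres the pre-activations of unit-norm inputs.

The depth limit is of order $\sqrt N$. Far below this depth, a sparse initialisation preserves the distance between any two fixed inputs in the unit ball. Far above it, for every choice of weight distributions, the activations of an input of norm below one vanish relative to those expected at norm one. Far above $\sqrt N\log^2N$, the last layer is exactly zero with high probability on any given input in the unit ball. If centring is replaced by a bound on the second moment of the activations relative to the squared bias, the sharp limit is $N^{1/3}$. Finally, we analyse the log-normal initialisation of Hoedt and Klambauer. As $N\to\infty$, a fixed non-zero input in the unit ball activates the seventh constrained layer, but not the eighth.

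## 1 Introduction

**Input-convex networks.** An ICNN obtains convexity from convex, non-decreasing activations and non-negative hidden weights (Amos et al., 2017). Such weights cannot have mean zero, which rules out the usual initialisations. Hoedt and Klambauer (2023) addressed this by choosing each bias to cancel the expected input of its neuron. They then fixed the mean and variance of the weights with a Gaussian approximation, and sampled them from a log-normal law. This allowed them to train ICNNs of moderate depth without skip-connections.

**The choice of weight distribution.** Their analysis leaves two difficulties. The fixed point behind the initialisation is unstable once the width exceeds about 17 (their Appendix B.4), and the observed pre-activations are not Gaussian. It is therefore unclear whether another weight distribution could do much better. The candidates include sparse laws, heavy-tailed laws, and laws that change from layer to layer. A recursion for Gaussian moments cannot compare them.

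**The depth limit of centring.** We ask for the greatest depth at which *any* such choice still propagates a signal. For centred Gaussian weights, the scale of the activations is preserved while the depth is small compared with the width (Hanin and Rolnick, 2018; Hanin and Nica, 2020). For non-negative weights with centring biases, we show that the answer is the square root of the width. The proof makes no Gaussian approximation and uses no moment of the weights beyond the first.

**Contributions.** All results concern the ReLU model of Section 2.1, which has constant biases and no skip-connections.

- We prove that every centred initialisation loses inputs of norm below one at depth $L\gg\sqrt N$, and dies on the closed unit ball, input by input, at depth $L\gg\sqrt N\log^2N$ (Section 2.2).
- We obtain the limit $N^{1/(p+1)}$ when the $p$-th moment of the activations is bounded relative to the bias (Section 2.2).
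- We construct sparse initialisations that attain these limits for $1\le p\le2$ (Section 3.1).
- We show that, as $N\to\infty$, the log-normal initialisation supports exactly seven constrained layers on non-zero inputs in the unit ball (Section 3.2).

## 2 Signal Propagation at Finite Width

We first fix the model and state the depth limits. We then describe the estimate behind the upper bounds. Full proofs are in the appendix.

### 2.1 Background: Centred Initialisation

Write $t_+=\max(t,0)$, applied coordinatewise to vectors, and $|x|$ for the Euclidean norm. For $x\in\mathbb R^d$, the hidden layers are

$$
h^0(x)=(W^0x)_+,\qquad h^\ell(x)=\big(W^\ell h^{\ell-1}(x)-\beta_\ell\mathbf 1\big)_+,\quad 1\le\ell\le L. \tag{1}
$$

All of them have width $N\ge2$, and all weight matrices are independent. The entries of $W^0$ are independent standard Gaussians, which is LeCun initialisation with the input divided by $\sqrt d$.

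For $\ell\geq1$, the entries of $W^\ell$ are i.i.d. and non-negative, with mean $\mu_\ell\in(0,\infty)$. The number $\beta_\ell>0$ is deterministic. An *initialisation* is a choice of these weight laws and biases, and it may depend arbitrarily on $\ell$, $N$ and $L$. The depth $L$ counts the constrained layers.

The law of $h^\ell(x)$ depends only on $|x|$. Fix a unit vector $x_*$ and put $m_\ell=\mathbb E\,h^\ell_1(x_*)$, which is positive. The initialisation is **centred** if all pre-activations of $x_*$ have mean zero, that is,

$$
\beta_\ell=N\mu_\ell\,m_{\ell-1}. \tag{2}
$$

This is the rule in Eq. (8) of Hoedt and Klambauer (2023), with the expectation evaluated exactly. Their further requirement of unit variance imposes no restriction here. Whenever the variances are finite, it can be met by rescaling the layers.

More generally, for $p,K\ge1$, we call an initialisation **$(p,K)$-bounded** if

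$$
\mathbb E\,h_1^\ell(x_*)^p\le K\beta_\ell^p\qquad\text{for all }1\le\ell\le L. \tag{3}
$$

A centred initialisation is $(1,1)$-bounded, because $m_\ell\le N\mu_\ell m_{\ell-1}=\beta_\ell$. The case $p=2$ covers any scheme with bounded second moments and biases bounded away from zero. Both are aims of the scheme of Hoedt and Klambauer, whose bias is about $-0.74$. Some condition on the biases is needed, since without them the constrained layers in (1) act linearly.

We measure the signal by the normalised distance

$$
D_L(x,x')=\frac{\|h^L(x)-h^L(x')\|_1}{N m_L}.
$$

Since $h^L(0)=0$, the quantity $D_L(x,0)$ is the total activation of $x$ relative to the expected total for a unit input.

### 2.2 Depth Limits

In asymptotic statements, $N\to\infty$, the depth $L$ depends on $N$, and the inputs are fixed. We write $A\ll B$ for $A/B\to0$.

**Theorem 1 (square-root law).**

**(a)** *If $L\ll\sqrt N$, there is a centred initialisation for which $D_L(x,x')\to|x-x'|$ in probability whenever $|x|,|x'|\le1$.*

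**(b)** *If $L\gg\sqrt N$, every centred initialisation has $D_L(x,x')\to0$ in probability whenever $|x|,|x'|<1$. This includes $x'=0$.*

**(c)** *If $L\gg\sqrt N\log^2N$, every centred initialisation has $\mathbb P(h^L(x)=0)\to1$ whenever $|x|\le1$.*

Parts (a) and (b) locate the threshold without any logarithmic loss. On the event in (c), no gradient from $x$ reaches a hidden parameter, under the usual convention $\mathrm{ReLU}'(0)=0$. The proof of (c) also gives a finite-width bound. There is an absolute constant $C$ such that, for every centred initialisation, $L\le N$ and $|x|\le1$,

$$
\mathbb P\big(h^L(x)\ne0\big)\le\frac{CN\log^4N}{L^2}. \tag{4}
$$

**Theorem 2 (higher moments).** *Fix $p,K\ge1$ and replace $\sqrt N$ by $N^{1/(p+1)}$ in Theorem 1. Then (b) and (c) hold for every $(p,K)$-bounded initialisation. If $p\le2$, then (a) holds for some $(p,1)$-bounded initialisation.*

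In particular, bounded second moments together with biases of order one give the depth limit $N^{1/3}$. Theorem 2 also shows what a deep scheme must look like. To carry a signal to depth $N^c$, it cannot keep the $p$-th moment of $h_i^\ell/\beta_\ell$ bounded for any $p\geq1$ with $p>1/c-1$.

The upper bounds use only that the *rows* of each $W^\ell$ are i.i.d. They therefore also hold for random rows with fixed fan-in or fixed sum.

### 2.3 The Effect of a Larger Bias

The exponent has a simple heuristic explanation. An activation of size $V\beta$ loses a fraction $1/V$ of its value to the bias in each layer. A signal that is to survive a small increase of the biases for $L$ layers must therefore travel on neurons with $V\gtrsim L$. By (3), a layer has about $N/L^p$ such neurons at most. A population of this size, resampled at every layer, is at the mercy of its fluctuations after about $N/L^p$ layers. Hence $L^{p+1}\lesssim N$.

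The next estimate makes this rigorous for all weight laws at once.

**Proposition 3.** *Consider a $(p,K)$-bounded initialisation, integers $0\le k<k+T\le L$, and $0<\eta\le1$. Start from $\tilde h^k=h^k(x_*)$ and use the same weights with larger biases:*

$$
\tilde h^\ell=\big(W^\ell\tilde h^{\ell-1}-(1+\eta)\beta_\ell\mathbf 1\big)_+,\qquad k<\ell\le k+T .
$$

*Then, for all $u\ge2$ and $\delta>0$,*

$$
\mathbb P\big(\|\tilde h^{k+T}\|_1\ge\delta Nm_{k+T}\big)\le K\Big(\frac{8u}{\eta T}\Big)^p\Big(\frac{96uN}{T}+4\Big)+\frac{e^{-u}}{\delta}. \tag{5}
$$

The proof changes the measure so that large activations become rarer by a factor $1-\varepsilon$. The additional bias already shrinks the small activations. Together, these two effects multiply the expected output by at most $1-\varepsilon$ in most layers. Because large activations are rare, the change of measure costs only $O(N\varepsilon^{p+2})$ relative entropy per layer. We take $\varepsilon$ of order $1/T$.

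Raising the biases is equivalent to shrinking the input, so part (b) follows quickly. For part (c), we apply (5) to $O(\log N)$ consecutive blocks of layers. By convexity, most blocks double any small deficit in the input scale. A deficit of $N^{-3/2}$ is then fatal, and it is too small to be distinguished from the randomness of the first layer.

## 3 Two Initialisations of ICNNs

We now consider a scheme that attains the limits, followed by the scheme that motivated the question.

### 3.1 Sparse Weights

Let $1\le p\le2$ and put

$$
\gamma=N^{-1/(p+1)},\qquad\theta=\gamma^p. \tag{6}
$$

All constrained weights are zero or one. An entry of $W^1$ equals one with probability $\theta/N$. For $\ell\geq2$, an entry of $W^\ell$ equals one with probability $1/N$. For Theorem 1, take $p=1$ and the biases (2). For Theorem 2, take $\beta_\ell=\gamma$.

The first constrained layer selects about $\theta N$ features, which later layers copy along random paths. For $L\ll1/\gamma$, these paths rarely collide, their number is concentrated, and the accumulated bias is negligible. Appendix B turns these facts into part (a).

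Multiplying $W^1$ and all biases by $\theta^{-1/2}$ changes neither $D_L$ nor conditions (2) and (3). After this rescaling, every constrained weight has variance $(1+o(1))/N$. This is also the variance of the next scheme.

### 3.2 Log-Normal Weights

Hoedt and Klambauer (2023) use the same log-normal law in every constrained layer. Its mean $\mu$, its variance $\sigma^2$ and the bias $-\beta$ satisfy

$$
N\mu\to a\in(0,\infty),\qquad N\sigma^2\to v\in(0,\infty),\qquad\beta=\frac{N\mu}{\sqrt{2\pi}}. \tag{7}
$$

The sign of the bias is that of their Eq. (8). Their default has $a\approx1.85$ and $v=1$. Other target correlations in $(0,1)$ change only these two constants. The bias in (7) comes from a Gaussian approximation and does not centre the deeper layers exactly, so we analyse this scheme directly.

**Theorem 4.** *Use log-normal weights and biases as in (7), and fix $x$ with $0<|x|\le1$. For $2\le\ell\le7$, the number of non-zero coordinates of $h^\ell(x)$ is $N^{1-\ell/8+o(1)}$ with probability tending to one. Moreover, $\mathbb P(h^8(x)=0)\to1$.*

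The relevant quantity is a fractional moment. Although $N\,\mathbb Ew$ and $N\,\mathbb Ew^2$ are both of order one, $N\,\mathbb Ew^{3/2}$ is of order $N^{-1/8}$. The mean is carried by many tiny weights, and the variance by weights too rare to appear in a typical row. Thus two schemes with the same weight variance can support seven layers in one case and nearly $\sqrt N$ in the other.

The convergence in Theorem 4 is slow. We draw no quantitative conclusion about the widths used in their experiments.

## 4 Related Work

*Initialisation of ICNNs.* The closest work is that of Hoedt and Klambauer (2023), from which we take the model and the centring rule. Their instability calculation concerns one fixed point of an approximate recursion. We know of no earlier depth bound that holds for all non-negative weight laws. Siahkoohi (2026) studies how the sign constraint affects training. Gagneux et al. (2025) and Bakaev et al. (2025) study which functions an ICNN of given size can represent.

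*Signal propagation and dying networks.* Price et al. (2024) found that a shifted ReLU destabilises the variance recursion of wide networks with centred Gaussian weights. Their remedy, clipping the activation, is not convex. Lu et al. (2020) bound the probability that a ReLU network with symmetric weights is dead at initialisation. With continuous symmetric weights and no biases, each layer kills a given surviving input with probability $2^{-N}$. Death then takes exponentially many layers, in contrast with (4). Gürbüzbalaban and Hu (2021) use fractional moments to design initialisations with signed weights, and Kogler et al. (2026) use Lyapunov exponents.

*Disordered systems.* Equation (1) is a finite-population, randomly weighted relative of the recursion $X'=(X_1+X_2-1)_+$ of Derrida and Retaux (2014); see also Chen et al. (2021). Trading a gain in expectation against the cost of a change of measure is an idea from pinning models (Derrida et al., 2009). The functions in Appendix A.1 are ultramodular in the sense of Marinacci and Montrucchio (2005). Inequality (9) is the supermodular form of a sampling lemma of Feige et al. (2011). The exponent in Theorem 4 comes from the type of calculation used for polymers on trees (Derrida and Spohn, 1988).

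## 5 Conclusion and Discussion

For ReLU ICNNs with i.i.d. weights, constant centring biases and no skip-connections, the best achievable depth is of order $\sqrt N$. No choice of weight distribution removes this limit. The choice still matters a great deal, as the gap between the sparse and log-normal schemes shows.

For inputs of norm exactly one, and for exact death, our bounds differ by a factor $\log^2N$. We do not know the correct logarithmic factor. The sparse scheme establishes optimality, but it activates few neurons and is nearly linear after the first layer. We have run no experiments and make no claim about its performance in training. Our results do not cover random or data-dependent biases, other activations, or structured matrices such as the identity. A scheme that goes deeper than $\sqrt N$ has to depart from the model in some such way, or give up centring.

## References

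- B. Amos, L. Xu and J. Z. Kolter (2017). Input convex neural networks. *ICML*.
- B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff (2025). On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.
- X. Chen, V. Dagard, B. Derrida, Y. Hu, M. Lifshits and Z. Shi (2021). The Derrida–Retaux conjecture on recursive models. *Ann. Probab.* 49.
- B. Derrida, G. Giacomin, H. Lacoin and F. L. Toninelli (2009). Fractional moment bounds and disorder relevance for pinning models. *Commun. Math. Phys.* 287.
- B. Derrida and M. Retaux (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.* 156.
- B. Derrida and H. Spohn (1988). Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51.
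- U. Feige, V. Mirrokni and J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- A. Gagneux, M. Massias, E. Soubies and R. Gribonval (2025). Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017.
- M. Gürbüzbalaban and Y. Hu (2021). Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*.
- B. Hanin and M. Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.* 376.
- B. Hanin and D. Rolnick (2018). How to start training: the effect of initialization and architecture. *NeurIPS*.
- P.-J. Hoedt and G. Klambauer (2023). Principled weight initialisation for input-convex neural networks. *NeurIPS*. arXiv:2312.12474.
- C. Kogler, T. Schwarz and S. Kittle (2026). Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
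- L. Lu, Y. Shin, Y. Su and G. E. Karniadakis (2020). Dying ReLU and initialization: theory and numerical examples. *Commun. Comput. Phys.* 28.
- M. Marinacci and L. Montrucchio (2005). Ultramodular functions. *Math. Oper. Res.* 30.
- I. Price, N. Daultry Ball, S. C. H. Lam, A. C. Jones and J. Tanner (2024). Deep neural network initialization with sparsity inducing activations. *ICLR*.
- A. Siahkoohi (2026). A lift for input-convex neural net training. arXiv:2605.24274.

## A Deriving the Upper Bounds

This section proves Proposition 3 and parts (b) and (c) of Theorem 2. The corresponding parts of Theorem 1 are the case $p=K=1$. Inequalities between vectors are coordinatewise.

### A.1 Functions with Increasing Increments

Let $\mathcal C$ be the set of convex functions $f:\mathbb R_+^N\to\mathbb R_+$ with $f(0)=0$ and

$$
0\le f(y+a)-f(y)\le f(y+a+b)-f(y+b)\qquad\text{for all }y,a,b\in\mathbb R_+^N. \tag{8}
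$$

This set contains $y\mapsto\|y\|_1$ and every coordinate of the layer map $F_\ell(y)=(W^\ell y-\beta_\ell\mathbf 1)_+$. It is closed under taking finite expectations.

It is also closed under composition with a layer map $F$. Convexity, monotonicity and the value at zero are clearly preserved. Put $a'=F(y+a)-F(y)\ge0$ and $b'=F(y+b)-F(y)\ge0$. Applying (8) to the coordinates of $F$ gives $F(y+a+b)\ge F(y)+a'+b'$. Hence

$$
f(F(y+a+b))\ge f(F(y)+a'+b')\ge f(F(y+a))+f(F(y+b))-f(F(y)),
$$

which is the second inequality in (8) for $f\circ F$.

Next, let $f\in\mathcal C$ and $y\in\mathbb R^N_+$, and let $\xi_1,\dots,\xi_N$ be Bernoulli variables of mean $1-\varepsilon$. Then

$$
\mathbb E f(\xi_1y_1,\dots,\xi_Ny_N)\le(1-\varepsilon)f(y). \tag{9}
$$

To see this, put $y^{(i)}=(y_1,\dots,y_i,0,\dots,0)$. Insert the coordinates $\xi_iy_i$ one at a time. By (8), the $i$-th insertion increases $f$ by at most $\xi_i\,[f(y^{(i)})-f(y^{(i-1)})]$. Summing and taking expectations gives (9).

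### A.2 Changing the Measure in One Layer

**Lemma 5.** *Let $y_1,\dots,y_N$ be i.i.d. and non-negative, let $\tau>0$ and $0<\varepsilon\le\frac12$, and put $V=\tau/(2\varepsilon)$. Suppose that $q=\mathbb P(y_1>V)\le\frac12$. Define*

$$
\lambda(t)=\begin{cases}1-\varepsilon,&t>V,\\[2pt]1+\varepsilon q/(1-q),&t\le V,\end{cases}
\qquad\Lambda=\prod_{i=1}^N\lambda(y_i).
$$

*Then $\mathbb E\Lambda=1$ and $\mathbb E[-\log\Lambda]\le3Nq\varepsilon^2$. For every $f\in\mathcal C$,*

$$
\mathbb E\big[\Lambda\,f((y-\tau\mathbf 1)_+)\big]\le(1-\varepsilon)\,\mathbb Ef(y). \tag{10}
$$

*Proof.* Write $\lambda=\lambda(y_1)$. By construction $\mathbb E\lambda=1$, so

$$
\mathbb E[-\log\lambda]\le\mathbb E\Big[\frac1\lambda-1\Big]=\mathbb E\frac{(\lambda-1)^2}{\lambda}\le2q\varepsilon^2+\frac{q^2\varepsilon^2}{1-q}\le3q\varepsilon^2 .
$$

Independence gives the first two claims.

Let $\psi$ be convex and non-decreasing on $\mathbb R_+$, with $\psi(0)=0$. We claim that

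$$
\lambda(t)\,\psi((t-\tau)_+)\le(1-\varepsilon)\psi(t)\qquad\text{for all }t\ge0. \tag{11}
$$

For $t>V$ this follows from monotonicity. For $t\le V$ we have $(t-\tau)_+\le(1-2\varepsilon)t$ and $\lambda(t)\le1+\varepsilon$. The left side is then at most $(1+\varepsilon)(1-2\varepsilon)\psi(t)\le(1-\varepsilon)\psi(t)$.

Take independent Bernoulli variables $\xi_i$ of mean $1-\varepsilon$, independent of $y$. Fix all arguments of $f$ except the $i$-th, and apply (11) to $\psi(t)=f(\dots,t,\dots)-f(\dots,0,\dots)$. Since $\mathbb E\lambda(y_i)=1$, we obtain

$$
\mathbb E\big[\lambda(y_i)\,f(\dots,(y_i-\tau)_+,\dots)\big]\le\mathbb E f(\dots,\xi_iy_i,\dots).
$$

Doing this for each $i$ in turn bounds the left side of (10) by $\mathbb Ef(\xi_1y_1,\dots,\xi_Ny_N)$. Now apply (9) conditionally on $y$. ∎

### A.3 Proof of Proposition 3

Put $n=k+T$, $\varepsilon=4u/T$ and $\kappa=K(2\varepsilon/\eta)^p$. If $\varepsilon>\frac12$, the right side of (5) exceeds one. We may therefore assume $\varepsilon\le\frac12$.

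**Expected output.** For $k\le\ell\le n$ and deterministic $y$, let

$$
\Phi_\ell(y)=\mathbb E\,\|F_n\circ\dots\circ F_{\ell+1}(y)\|_1,
$$

with $\Phi_n(y)=\|y\|_1$. These maps use the original biases. Each $\Phi_\ell$ is finite because the weights have finite means, and it belongs to $\mathcal C$ by Appendix A.1.

Let $\mathcal F_\ell$ be generated by $W^0,\dots,W^\ell$. For $k<\ell\le n$, put $y^\ell=F_\ell(\tilde h^{\ell-1})$. Then

$$
\tilde h^\ell=(y^\ell-\eta\beta_\ell\mathbf 1)_+,\qquad y^\ell\le h^\ell(x_*),\qquad\mathbb E[\Phi_\ell(y^\ell)\mid\mathcal F_{\ell-1}]=\Phi_{\ell-1}(\tilde h^{\ell-1}).
$$

Given $\mathcal F_{\ell-1}$, the coordinates of $y^\ell$ are i.i.d.

**Change of measure.** Let

$$
q_\ell=\mathbb P\Big(y_1^\ell>\frac{\eta\beta_\ell}{2\varepsilon}\;\Big|\;\mathcal F_{\ell-1}\Big).
$$

By (3) and Markov's inequality, $\mathbb Eq_\ell\le\kappa$. Call layer $\ell$ *good* if $q_\ell\le\frac12$. This event belongs to $\mathcal F_{\ell-1}$. Let $G$ be the number of good layers.

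For a good layer, let $\Lambda_\ell$ be the density from Lemma 5, applied conditionally on $\mathcal F_{\ell-1}$ to $y^\ell$ with $\tau=\eta\beta_\ell$. Otherwise let $\Lambda_\ell=1$. Using (10) in the first case and monotonicity in the second, we get

$$
\mathbb E\big[\Lambda_\ell\,\Phi_\ell(\tilde h^\ell)\mid\mathcal F_{\ell-1}\big]\le e^{-\varepsilon\mathbf 1\{\ell\text{ good}\}}\,\Phi_{\ell-1}(\tilde h^{\ell-1}).
$$

Put $\Lambda=\prod_{\ell=k+1}^n\Lambda_\ell$. Iterating, and using $\mathbb E\Phi_k(h^k(x_*))=Nm_n$, gives

$$
\mathbb E\big[\Lambda e^{\varepsilon G}\|\tilde h^n\|_1\big]\le Nm_n,\qquad\mathbb E\Lambda=1,\qquad\mathbb E[-\log\Lambda]\le3NT\kappa\varepsilon^2. \tag{12}
$$

**Returning to the original measure.** Each layer fails to be good with probability at most $2\kappa$. By Markov's inequality, $\mathbb P(G<T/2)\le4\kappa$.

The variable $\Lambda-1-\log\Lambda$ is non-negative, and its mean is at most $3NT\kappa\varepsilon^2$. On the event $\{\Lambda\le e^{-u}\}$ it is at least $u-1\ge u/2$. Hence

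$$
\mathbb P(\Lambda\le e^{-u})\le\frac{6NT\kappa\varepsilon^2}{u}=\frac{96uN}{T}\,\kappa .
$$

Outside these two events, $\Lambda e^{\varepsilon G}\ge e^{-u}e^{2u}=e^u$. By the first inequality in (12), the probability that neither event occurs and $\|\tilde h^n\|_1\ge\delta Nm_n$ is at most $e^{-u}/\delta$. Adding the three bounds gives (5). ∎

### A.4 Vanishing Signal: Part (b)

Let $|x|<1$, and choose $\eta\in(0,1]$ with $|x|\le1/(1+\eta)$. The vector $h^L(x)$ has the same law as $h^L(|x|x_*)$. By monotonicity of the layer maps and homogeneity of the ReLU,

$$
h^L(|x|x_*)\le h^L\Big(\frac{x_*}{1+\eta}\Big)=\frac{\tilde h^L}{1+\eta},
$$

where $\tilde h$ is the process of Proposition 3 with $k=0$ and $T=L$.

For fixed $u$ and $\delta$, the first term of (5) is $O(N/L^{p+1}+1/L^p)$. This tends to zero when $L\gg N^{1/(p+1)}$. Therefore

$$
\limsup_{N\to\infty}\mathbb P(D_L(x,0)\ge\delta)\le e^{-u}/\delta .
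$$

Letting $u\to\infty$ shows that $D_L(x,0)\to0$ in probability. The general case follows from $D_L(x,x')\le D_L(x,0)+D_L(x',0)$. ∎

### A.5 Death: Part (c)

By monotonicity in the input scale, it suffices to treat $x=x_*$. Put $B=2\lceil\frac32\log_2N\rceil$ and $T=\lfloor L/B\rfloor$, and assume $L\ge B$. For $1\le j\le B$, let

$$
H_j=F_{jT}\circ\dots\circ F_{(j-1)T+1},\qquad z_{j-1}=h^{(j-1)T}(x_*).
$$

Call block $j$ *fatal* if $H_j(z_{j-1}/2)=0$.

**Most blocks are fatal.** By homogeneity, $2H_j(z_{j-1}/2)$ is the output of block $j$ on input $z_{j-1}$ when all its biases are doubled. Suppose that some coordinate of this output is positive. Then the same coordinate exceeds $\beta_{jT}/2$ when the biases are multiplied by $3/2$ instead. Also, (3) implies $m_{jT}\le K\beta_{jT}$.

We may thus apply Proposition 3 with $\eta=\frac12$, $\delta=1/(2KN)$ and $u=\log(2KN^2)\geq2$. Each block fails to be fatal with probability at most

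$$
\alpha=K\Big(\frac{16u}{T}\Big)^p\Big(\frac{96uN}{T}+4\Big)+\frac1N .
$$

By Markov's inequality, at least $B/2$ blocks are fatal with probability at least $1-2\alpha$.

**A fatal block doubles the deficit.** Each coordinate of $H_j$ is convex and vanishes at zero. Hence

$$
H_j((1-t)z_{j-1})\le(1-t)H_j(z_{j-1})\qquad\text{for }0\le t\le1 .
$$

Suppose now that the block is fatal and $t\le\frac12$. Writing $(1-t)z_{j-1}=(1-2t)z_{j-1}+2t\,(z_{j-1}/2)$ and using convexity gives

$$
H_j((1-t)z_{j-1})\le(1-2t)H_j(z_{j-1}).
$$

Let $t_0=2^{-B/2}\le N^{-3/2}$. Set $t_j=\min(1,2t_{j-1})$ if block $j$ is fatal, and $t_j=t_{j-1}$ otherwise. Each $t_j$ is either at most $\frac12$ or equal to one. By monotonicity and induction,

$$
h^{jT}((1-t_0)x_*)\le(1-t_j)\,h^{jT}(x_*).
$$

If at least $B/2$ blocks are fatal, then $t_B=1$. A zero layer is followed only by zero layers, so

$$
\mathbb P\big(h^L((1-t_0)x_*)\ne0\big)\le2\alpha .
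$$

**The initial deficit is undetectable.** Put $r=1-t_0\ge\frac12$. The first-layer pre-activations of $rx_*$ and $x_*$ have laws $\mathcal N(0,r^2I_N)$ and $\mathcal N(0,I_N)$. The relative entropy of the former with respect to the latter is

$$
N\Big(\frac{r^2-1}2-\log r\Big)\le\frac52Nt_0^2 .
$$

By Pinsker's inequality, their total variation distance is at most $2t_0\sqrt N\le2/N$. The later weights are independent of the first layer. Therefore

$$
\mathbb P(h^L(x_*)\ne0)\le2\alpha+\frac2N\le C_{p,K}\left[N\Big(\frac{\log^2N}{L}\Big)^{p+1}+\Big(\frac{\log^2N}{L}\Big)^p+\frac1N\right].
$$

After enlarging $C_{p,K}$, the final bound also holds trivially for $L<B$. It tends to zero when $L\gg N^{1/(p+1)}\log^2N$. For $p=K=1$ and $L\le N$, it gives (4). ∎

## B Analysis of the Sparse Initialisation

This section proves part (a) of Theorems 1 and 2. By (6), we have $\theta\le\gamma$ and $\theta N=1/\gamma$. The assumption on the depth is $L\gamma\to0$, so we may suppose $2L\gamma\le1$.

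Both choices of biases satisfy $\beta_\ell\le\gamma$. For the centred choice this holds because $\beta_1=\theta m_0\le\theta$, and $\beta_\ell=m_{\ell-1}\le\beta_{\ell-1}$ for $\ell\ge2$.

### B.1 Moments of the Linear Network

Put $J^\ell=W^\ell\cdots W^1$. Let $z$ be independent of these matrices, with i.i.d. non-negative coordinates and $\mathbb Ez_1^2\le1$. Define

$$
g^\ell=J^\ell z,\qquad a_\ell=\mathbb E(g^\ell_1)^2,\qquad v_\ell=\operatorname{Var}\|g^\ell\|_1 .
$$

Then $\mathbb Eg_i^\ell=\theta\,\mathbb Ez_1\le\theta$. Conditioning on $z$ gives $a_1\le\theta+\theta^2$ and $v_1\le\theta N+\theta^2N$.

For $\ell\ge2$, the coordinates of $g^\ell$ are i.i.d. given $g^{\ell-1}$. Their conditional mean is $\|g^{\ell-1}\|_1/N$, and their conditional variance is at most $|g^{\ell-1}|^2/N$. Hence

$$
a_\ell\le a_{\ell-1}+\theta^2+\frac{v_{\ell-1}}{N^2},\qquad v_\ell\le v_{\ell-1}+Na_{\ell-1}.
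$$

It follows by induction that, for $\ell\le L$,

$$
a_\ell\le\theta+2\theta^2\ell\le2\theta,\qquad v_\ell\le2\theta N\ell\le\theta^2N^2. \tag{13}
$$

The integer $n_i^\ell=(J^\ell\mathbf 1)_i$ counts the paths from layer $0$ to neuron $i$ in layer $\ell$. Taking $z=\mathbf 1$ gives

$$
\mathbb En_i^\ell=\theta,\qquad\mathbb E\big[n_i^\ell(n_i^\ell-1)\big]\le2\theta^2\ell. \tag{14}
$$

### B.2 Preservation of Distances

We first compare the network with its linear version. For every input,

$$
J^\ell h^0-\ell\gamma\,n^\ell\le h^\ell\le J^\ell h^0. \tag{15}
$$

The upper bound is immediate. For the lower bound, use induction on $\ell$. If $n_i^\ell=0$, all three terms vanish at coordinate $i$. Otherwise, the new bias subtracts at most $\gamma\le\gamma n_i^\ell$.

By (14) and (15),

$$
\mathbb E\|h^L-J^Lh^0\|_1\le L\gamma\,\theta N=o(\theta N),\qquad m_L=\theta\Big(\frac1{\sqrt{2\pi}}+o(1)\Big). \tag{16}
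$$

Now let $|x|,|x'|\le1$. Put $\Delta=h^0(x)-h^0(x')$, and let $\Delta^{\mathrm{abs}}$ be the vector of its absolute values. The coordinates of $\Delta$ are i.i.d., with $\mathbb E\Delta_1^2\le4$. For real $s,t$ we have $|s_+-t_+|+|(-s)_+-(-t)_+|=|s-t|$. The symmetry of $W^0$ therefore gives

$$
\mathbb E|\Delta_1|=\frac{|x-x'|}{\sqrt{2\pi}} .
$$

Apply (13) with $z=\Delta^{\mathrm{abs}}/2$. It shows that $\|J^L\Delta^{\mathrm{abs}}\|_1/(\theta N)$ has mean $\mathbb E|\Delta_1|$ and variance at most $8L\gamma\to0$.

Cancellation in $(J^L\Delta)_i$ is possible only if $n_i^L\ge2$. Since $\Delta$ is independent of $J^L$, (14) gives

$$
0\le\mathbb E\big[\|J^L\Delta^{\mathrm{abs}}\|_1-\|J^L\Delta\|_1\big]\le N\,\mathbb E|\Delta_1|\;\mathbb E\big[n_1^L(n_1^L-1)\big]\le4\theta^2NL=o(\theta N).
$$

Combining these estimates with (16) proves that $D_L(x,x')\to|x-x'|$ in probability.

It remains to check (3) when $\beta_\ell=\gamma$. For $1\le p\le2$, we have $(n_1^\ell)^p\le(n_1^\ell)^2$ and $\mathbb Eh_1^0(x_*)^p\le\frac12$. By (15), Jensen's inequality and (13),

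$$
\mathbb E\,h_1^\ell(x_*)^p\le\mathbb E(n_1^\ell)^p\;\mathbb E\,h_1^0(x_*)^p\le2\theta\cdot\tfrac12=\gamma^p .
$$

The initialisation is thus $(p,1)$-bounded. ∎

## C Analysis of the Log-Normal Initialisation

This section proves Theorem 4. Constants may depend on $a$, $v$ and $|x|$. We write $Y=O_{\mathbb P}(r_N)$ if $Y/r_N$ is bounded in probability.

By (7), $\log w$ is Gaussian with variance $\varsigma^2=\log(1+\sigma^2/\mu^2)=\log N+O(1)$. Its mean is $\log\mu-\varsigma^2/2=-\frac32\log N+O(1)$. Consequently,

$$
\mathbb Ew^{3/2}=\Theta(N^{-9/8}),\qquad\mathbb P(w\ge1+\beta)=N^{-9/8+o(1)}. \tag{17}
$$

### C.1 Upper Bound on the Number of Active Neurons

Let $X_\ell=\sum_i(h_i^\ell)^{3/2}$, $S_i=(W^\ell h^{\ell-1})_i$ and $M_\ell=\mu\|h^{\ell-1}\|_1$. Then $M_\ell$ is the conditional mean of $S_i$ given $h^{\ell-1}$, and

$$
h_i^\ell\le|S_i-M_\ell|+(M_\ell-\beta)_+ .
$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jY_j|^r\le2\sum_j\mathbb E|Y_j|^r$ for independent centred variables and $1\le r\le2$. We apply it with $r=\frac32$ and use $\mathbb E|w-\mu|^{3/2}\le2\,\mathbb Ew^{3/2}$. This gives

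$$
\mathbb E[X_\ell\mid h^{\ell-1}]\le CN^{-1/8}X_{\ell-1}+CN(M_\ell-\beta)_+^{3/2}. \tag{18}
$$

We have $X_0=O_{\mathbb P}(N)$. Since $|x|\le1$, also $\mathbb EM_1\le\beta$ and $\operatorname{Var}M_1=O(1/N)$. For $\ell=1$, the last term of (18) is therefore $O_{\mathbb P}(N^{1/4})$, and so $X_1=O_{\mathbb P}(N^{7/8})$.

For $\ell\geq2$, Hölder's inequality gives $M_\ell\le N\mu\,(X_{\ell-1}/N)^{2/3}$. Induction with (18) now shows, for $2\le\ell\le8$, that

$$
M_\ell\to0\text{ in probability},\qquad X_\ell=O_{\mathbb P}(N^{1-\ell/8}). \tag{19}
$$

To decide the eighth layer, we need to gain a logarithm. Completing the square shows that the density of $\log w$ at $y$ is at most $Ae^{-3y/2}$, where

$$
A=\frac{\mathbb Ew^{3/2}}{\varsigma\sqrt{2\pi}}=O\Big(\frac{N^{-9/8}}{\sqrt{\log N}}\Big).
$$

Integrating this bound gives, for every $t>0$,

$$
\mathbb P(wt>1)\le\tfrac23At^{3/2},\qquad\mathbb E\big[(wt)^2\,\mathbf 1\{wt\le1\}\big]\le2At^{3/2}.
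$$

Suppose that $M_\ell\le\beta/2$. Apply a union bound to the summands of $S_i$ that exceed one. The sum of the remaining summands has mean at most $\beta/2$, and we apply Chebyshev's inequality to it. We obtain

$$
\mathbb P(S_i>\beta\mid h^{\ell-1})\le\Big(\frac23+\frac8{\beta^2}\Big)AX_{\ell-1}.
$$

For $2\le\ell\le8$, the number of active neurons in layer $\ell$ is therefore

$$
O_{\mathbb P}\Big(\frac{N^{1-\ell/8}}{\sqrt{\log N}}\Big).
$$

At $\ell=8$ this integer tends to zero in probability, which proves $\mathbb P(h^8(x)=0)\to1$.

### C.2 Lower Bound on the Number of Active Neurons

Let $Z_\ell$ count the neurons with $h_i^\ell\ge1$. Since $x\ne0$, we have $Z_0\ge cN$ with probability tending to one, for some $c>0$. Put $\rho=\mathbb P(w\ge1+\beta)$.

A neuron is counted in $Z_\ell$ whenever it receives a weight of at least $1+\beta$ from a neuron counted in $Z_{\ell-1}$. Given the previous layer, $Z_\ell$ therefore dominates a binomial variable with $N$ trials and success probability $1-(1-\rho)^{Z_{\ell-1}}$.

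By (17), $\rho Z_{\ell-1}\le\rho N\to0$. The mean of this binomial variable is thus $N^{-1/8+o(1)}Z_{\ell-1}$. For $\ell\le7$, induction shows that the mean tends to infinity, and Chebyshev's inequality shows that the variable is at least half its mean with probability tending to one. Hence $Z_\ell\ge N^{1-\ell/8-o(1)}$ with probability tending to one, which matches Appendix C.1. ∎
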